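# Understanding Independence Testing with Non-Identically Distributed Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence testing is well understood for i.i.d. samples, but not for data pooled from different sources. We study the model in which a tester receives $c$ draws from each of $T$ arbitrary distributions. It must decide whether their average is a product distribution or is $\varepsilon$-far from every product distribution. Let $n$ be the largest alphabet size and $m$ the product of the others. We determine the required number of sources up to universal constants, for every $c$, every number of variables, every table shape and every sufficiently small $\varepsilon$. One draw per source requires $\Theta(nm/\varepsilon^2)$ sources. Two draws require $\Theta(n^{3/4}m^{1/4}/\varepsilon^{3/2}+\sqrt{nm}/\varepsilon^2)$. Three draws attain the i.i.d. rate $\Theta(n^{2/3}m^{1/3}/\varepsilon^{4/3}+\sqrt{nm}/\varepsilon^2)$. The upper bounds come from the inner product of two tables of regularized Pearson residuals. The two-draw lower bound comes from a rigidity theorem for nearly unbiased statistics, with constants independent of the table size.

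## 1 Introduction

Testing whether several discrete variables are independent is a basic problem in statistics and learning theory. With i.i.d. samples, it can be done with far fewer observations than the contingency table has cells [1–3], and the optimal number is known [4]. Many datasets, however, consist of a few observations from each of many users, documents or sites. These sources have different distributions, and the object of interest is their average.

Garg, Pabbaraju, Shiragur and Valiant [5] formalized this setting. They gave sublinear testers for uniformity, identity and closeness, and left the complexity of other natural testing problems open. De Palma et al. [6] sharpened the identity bound and studied quantum analogues. To our knowledge, only generic bounds were available for independence. One can learn the whole table [5]. One can also simulate i.i.d. samples by choosing sources at random, but for constant $c$ some source is exhausted after about $T^{c/(c+1)}$ choices. Both approaches lose polynomial factors against the i.i.d. rate.

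The difficulty is that the null hypothesis constrains only the average. Each source may be strongly dependent, and the margins are unknown. A test must discount heavy rows of the table, but weights estimated from the data are correlated with the residuals they multiply. This leads to the question:

> *How many sources does independence testing need for a given number of draws per source, and when is the i.i.d. rate attainable?*

**Contributions.** We answer this question up to universal constants. First, we analyze a statistic that uses the same draws for weights and residuals. It gives a new rate with two draws. With a third draw it gives the i.i.d. rate, however many variables there are.

Second, we prove that the two-draw rate is optimal for every table shape, with no logarithmic loss. This is the main technical result.

Third, we show that with one draw, testing independence is as hard as learning the table.

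## 2 Preliminaries

**Problem Setting.** Let $d\ge2$ and $k_1\ge\dots\ge k_d\ge2$. Put $n=k_1$ and $m=k_2\cdots k_d$. The *sources* $p_1,\dots,p_T$ are arbitrary distributions on $[k_1]\times\dots\times[k_d]$, with average $\bar p$. A tester receives $c$ draws from each source, labeled by source, and all draws are independent. With probability at least $2/3$, it must accept if $\bar p$ is a product distribution. With the same probability, it must reject if $\bar p$ has $\ell_1$ distance at least $\varepsilon$ from every product distribution.

We use the theorem of Diakonikolas and Kane [4] that, for sufficiently small $\varepsilon$, the same task with i.i.d. samples has sample complexity $\Theta(R_{\rm iid})$, where
$$R_{\rm iid}=\frac{n^{2/3}m^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{nm}}{\varepsilon^2}.$$
Since the sources may be identical, every tester in our setting needs
$$cT\gtrsim R_{\rm iid}.\tag{1}$$

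**Notations.** The symbols $\lesssim$ and $O(\cdot)$ hide universal constants unless stated otherwise. The entrywise product is $\circ$, and $\preceq$ is the positive semidefinite order. Values of the first variable are *rows*, and joint values of the others are *columns*. The uniform probability vector on the $m$ columns is $e$. The sum of the entries of a vector $f$ is $f^+$.

## 3 Theoretical Analysis: Testing the Average of Heterogeneous Sources

**Theorem 1 (Optimal Number of Sources).** Define
$$R_1=\frac{nm}{\varepsilon^2},\qquad R_2=\frac{n^{3/4}m^{1/4}}{\varepsilon^{3/2}}+\frac{\sqrt{nm}}{\varepsilon^2},\qquad R_c=\frac{R_{\rm iid}}{c}\quad(c\ge3).$$
There are universal constants $C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $c\ge1$, a tester exists if $T\ge CR_c$ and no tester exists if $T\le R_c/C$.

**Remark 1 (Implications of Theorem 1).** Three draws always attain the i.i.d. rate. Two draws attain it exactly when $\varepsilon^2n=O(m)$, which includes all square tables. For constant $\varepsilon$ and $m=\sqrt n$, the rates for one, two and three draws are $n^{3/2}$, $n^{7/8}$ and $n^{5/6}$.

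### 3.1 Testing via Regularized Residuals

After grouping variables, it is enough to treat tables on $[n_1]\times[n_2]\times[n_3]$, where $n_3=1$ is allowed.

**Definition 1 (Regularized Residuals).** Fix $\lambda_1=\lambda>0$, and set $\lambda_2=T/n_2$ and $\lambda_3=T/n_3$. For a nonnegative table $N$ with margins $A^1(N),A^2(N),A^3(N)$, let
$$\Pi(N)=\frac{A^1(N)\otimes A^2(N)\otimes A^3(N)}{T^2},\qquad w_z(N)=\sqrt T\prod_{l=1}^3\big(\lambda_l+A^l_{z_l}(N)\big)^{-1/2},$$
and $G(N)=w(N)\circ(N-\Pi(N))$.

Let $N^{(1)}$ and $N^{(2)}$ count the first and second draws of the sources. Our statistic is
$$Z=\langle G(N^{(1)}),G(N^{(2)})\rangle.$$
Write $P=T\bar p$ and $A=A^1(P)$, and set
$$\delta=\sum_l\frac1{\lambda_l},\qquad w_*=\sqrt{\frac{n_2n_3}{\lambda T}},\qquad \rho=\frac1T\sum_x\frac{A_x^2+A_x}{\lambda+A_x},\qquad \tau=\frac{\varepsilon^2T}{4(n_1\lambda+T)}.$$
Every weight is at most $w_*$, and $\rho\le1$ when $\lambda\ge1$.

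**Theorem 2 (Residual Test).** There is a universal constant $K$ with the following property. Suppose that $\lambda\le T$, $\delta\le1/K$ and
$$\tau\ge K\big(w_*\sqrt\rho+w_*^2+\delta^2\rho\big).$$
Then rejecting when $Z>\tau/20$ distinguishes $P=\Pi(P)$ from $\|P-\Pi(P)\|_1\ge\varepsilon T$ with error probability at most $0.1$.

**Remark 2.** The term $w_*\sqrt\rho$ is sampling noise. The term $\delta^2\rho$ is the bias caused by reusing draws in the weights. Relative to $\tau$, increasing $\lambda$ reduces this bias but admits more noise from heavy rows.

### 3.2 Bounds for Each Number of Draws

With two draws we balance the two terms. With three, we use the extra draw to split heavy rows as in [4], which makes $\rho$ small.

**Corollary 3 (Upper Bounds).** For every $c\ge1$, a tester exists when $T\ge CR_c$.

Both proofs are in Appendix A.

**Remark 3 (Tightness of Corollary 3).** For $c\ge3$, tightness follows from (1). For $c=1$ it is proved in Appendix B.1. The next section treats $c=2$.

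## 4 Specific Analysis: The Lower Bound in the Two-Draw Setting

### 4.1 Problem Formulation

We build hard instances one row at a time. A row receives mass from *private* sources, which otherwise output a dummy row, and from *shared* sources, which are spread over many rows.

A *type* $\chi$ consists of a shared vector $f_0$ and finitely many private vectors $f_1,\dots,f_r$. All are nonnegative vectors on $[m]$ of mass at most one. Its size is $\#\chi=r$. With $f=\sum_{j\ge0}f_j$, its *deviation* is $\|f-f^+e\|_1$. A type of deviation zero is *null*.

The *mark* of a type is a random multiset of symbols, generated independently as follows.

- Each column $y$ contributes $\mathrm{Poi}(4f_0(y))$ shared hits labeled $y$.
- Each private vector $f_j$ makes two trials. A trial returns column $y$ with probability $f_j(y)$ and otherwise returns nothing. One success contributes a single hit $y$. Two successes contribute a double hit $(y,y')$.

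Let $L_\chi$ be the law of the mark, and let $L_\pi=\int L_\chi\,d\pi(\chi)$. For a function $F$ and a signed measure $\nu$ on marks, write $F[\nu]=\int F\,d\nu$.

**Definition 2 (Admissible Statistic).** A bounded function $F$ on marks is *$(\eta,J)$-admissible* if
$$F[L_\chi]\ge-\eta(J+\#\chi)\quad\text{for every type }\chi,$$
$$F[L_\chi]\le\eta(J+\#\chi)\quad\text{and}\quad F^2[L_\chi]\le2\eta(J+\#\chi)\quad\text{for every null type }\chi.$$

### 4.2 Main Theoretical Results

**Theorem 4 (Rigidity of Admissible Statistics).** Let $m\ge2$, $1\le J\le\lambda$ and $\Delta>0$. In each of the following cases there are distributions $\pi_0,\pi_1$ on types as described.

- **(a)** If $\Delta\le1/2$, they have shared mass zero and mean size $O(J)$.
- **(b)** If $J=1$ and $\Delta\le\lambda^{-1/2}$, they have shared mass $\Delta$ and size zero.

In both cases, $\pi_0$ is supported on null types. Under $\pi_1$, the deviation is at most $\Delta$ and has mean at least $\Delta/3$. For every $\eta>0$, every $(\eta,J)$-admissible $F$ satisfies
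$$F[L_{\pi_1}-L_{\pi_0}]\lesssim\Delta^2\Big(\eta\lambda+\sqrt{\frac{\eta}{\lambda m}}\Big).\tag{2}$$

A minimax argument turns this bound on statistics into a bound on all testers.

**Corollary 5 (Two-Draw Lower Bound).** For $c=2$ and $\varepsilon\le\varepsilon_0$, no tester exists when $T\le R_2/C$.

The proofs are in Appendices B.2–B.4.

### 4.3 Discussion of the Final Bound

**The role of two draws.** The expectation of a statistic has degree at most two in each source. Along a fixed direction of deviation, the only such polynomials that vanish to second order on null rows are constant multiples of the squared deviation. A nearly unbiased statistic that is sensitive on light rows therefore stays sensitive on rows with up to $\lambda$ sources. The error in this transfer is the first term of (2).

**The role of the columns.** Sensitivity on heavy rows costs variance, and sensitivity in $m$ directions costs more than sensitivity in one. This gives the second term of (2). The obstacle is that the heavy rows used in the transfer reveal the direction being transferred. We remove it by adding sources with independent perturbations, at rate $H^2/\lambda$ in rows of size about $H$, and integrating by parts in the direction.

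## 5 Further Related Work

**Independence Testing.** Sublinear testers were introduced by Batu et al. [1] and improved in [2–4]. The optimal dependence on the error probability was found in [7]. These works assume identically distributed samples. The splitting of rows and the grouping of variables used in Appendix A.2 follow [4]. Inner products of independent residuals are standard in testing. See, for example, [8], where the weights come from a further independent sample.

**Heterogeneous Samples and Lower Bounds.** The closest works are [5] and [6]. Point-mass sources as an obstruction for one draw appear in [5], and the Efron–Stein inequality is used for non-identical samples in [6]. Aliakbarpour and Silwal [9] test properties of the individual sources under a structural assumption. Hiding light elements among heavy ones is a classical idea [10], as is the duality between linear statistics and Poissonized mixtures [11, 12]. Our additions are the analysis of self-weighted residuals and Theorem 4.

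## 6 Conclusion and Future Work

The cost of testing independence of an average distribution has three regimes, corresponding to one, two, and at least three draws per source. We have determined each up to universal constants. With two draws, a tester cannot discount heavy rows without bias, and this has a polynomial cost on sufficiently unbalanced tables.

**Limitations & Future Work.** Our results concern constant error probability and equally many draws from every source. The lower bounds require $\varepsilon$ to be below a universal constant. The optimal dependence on the error probability and the case of unequal numbers of draws remain open.

## A Proofs of the Upper Bounds

### A.1 Proof of Theorem 2

Let $N=N^{(1)}$, $D=P-\Pi(P)$ and $S=\|w(P)\circ D\|$. Let $\mu$ and $\Sigma$ be the mean and covariance of $G(N)$. Under the null, $S=0$. Under the alternative, Cauchy–Schwarz gives $S^2\ge\tau$, because $\sum_zw_z(P)^{-2}=4T(n_1\lambda+T)$.

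**Weights.** Each entry $Y$ of a margin of $N$ is a sum of independent Bernoulli variables. The bound $\Pr(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$ gives $\mathbb E(\lambda_l+Y)^{-3}\lesssim(\lambda_l+\mathbb EY)^{-3}$. Put $\bar w=\mathbb Ew(N)$. By Jensen's and Hölder's inequalities,
$$w_z(P)^2\le\bar w_z^2\le\mathbb Ew_z(N)^2\lesssim w_z(P)^2.$$
Summing over each coordinate separately gives
$$\|w(P)\circ\Pi(P)\|^2\le\rho,\qquad\|w(P)^2\circ\Pi(P)\|^2\le\rho w_*^2.\tag{3}$$

**Mean.** Changing at most three draws multiplies each weight by $1+O(\delta)$. So the conditional mean of $w_z(N)$ given any three draws is $\bar w_z(1+O(\delta))$. Both $N_z$ and $\Pi_z(N)$ are nonnegative combinations of indicators that each depend on at most three draws. Hence
$$\mu_z=\bar w_z\big[(1+O(\delta))P_z-(1+O(\delta))\mathbb E\Pi_z(N)\big].$$
Expand $\mathbb E\Pi(N)-\Pi(P)$ over triples of sources. Only the at most $3T^2$ triples with a repeated index contribute, so its $\ell_1$ norm is at most $6$. By (3),
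$$\|\mu-\bar w\circ D\|\lesssim\delta S+\delta\sqrt\rho+w_*.$$
For large $K$, this yields
$$S/2-O(\sqrt{\tau/K})\le\|\mu\|\lesssim S+\sqrt{\tau/K}.\tag{4}$$

**Covariance.** Suppose source $t$ produced cell $z$, and let $N'$ be $N$ with that draw deleted. Put $V_t=G(N)-G(N')$. The Efron–Stein inequality [13, Theorem 3.1], applied to each linear functional of $G$, gives $\Sigma\preceq\mathbb E\sum_tV_tV_t^\top$. We have
$$V_t=w_z(N')\mathbf 1_z-w(N')\circ\big(\Pi(N)-\Pi(N')\big)-\Big(\frac{w(N')}{w(N)}-1\Big)\circ G(N),$$
and $w(N')\le2w(N)$. We split $V_t$ into a bounded number of pieces $V$ and bound $\Gamma=\mathbb E\sum_tVV^\top$ for each. This suffices because the Frobenius norm is monotone on positive semidefinite matrices.

*First term.* Here $\Gamma$ is diagonal, with entries $O(P_zw_z(P)^2)$. By (3), $\|\Gamma\|_F\lesssim w_*\sqrt\rho+w_*S$.

*Second term.* Telescope over the three margins. Piece $l$ is supported on cells whose $l$-th coordinate is $z_l$, and
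$$\|V\|^2\lesssim\frac1{T^3(\lambda_l+A^l_{z_l}(N))}\prod_{j\ne l}\sum_x\frac{A^j_x(N)^2}{\lambda_j+A^j_x(N)}.$$
Each sum in the product is at most $T$. The matrix $\Gamma$ is block diagonal, and the Frobenius norm of a block is at most its trace.

For $l=1$, concavity bounds the trace of block $x$ by $O\big(A_x/(T(\lambda+A_x))\big)$. Thus $\|\Gamma\|_F^2\lesssim\rho/(\lambda T)\le\rho w_*^2$. For $l=2,3$, use
$$\mathbb E\frac{A^1_x(N)^2}{\lambda+A^1_x(N)}\le\min\Big\{A_x,\frac{A_x^2+A_x}\lambda\Big\}\le2\,\frac{A_x^2+A_x}{\lambda+A_x}.$$
Each block then has trace $O(\rho/T)$. Thus $\|\Gamma\|_F^2\lesssim n_l\rho^2/T^2\le\rho w_*^2$, since $\rho\lambda\le T$.

*Third term.* At a cell $z'$,
$$\frac{w_{z'}(N')}{w_{z'}(N)}=\prod_l\big(1+\alpha_l\mathbf 1\{z'_l=z_l\}\big),\qquad0\le\alpha_l\le\frac1{\lambda_l+A^l_{z_l}(N)}.$$
Expanding gives one piece for each nonempty $I\subseteq\{1,2,3\}$. It is $\prod_{l\in I}\alpha_l$ times the restriction of $G(N)$ to $\{z':z'_I=z_I\}$. Over all draws with a given $z_I$, the squared coefficients sum to at most $\delta$. So $\Gamma$ is dominated by $\delta$ times a block-diagonal part of $\Sigma+\mu\mu^\top$. Hence $\|\Gamma\|_F\le\delta(\|\Sigma\|_F+\|\mu\|^2)$.

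Add these bounds and absorb $O(\delta)\|\Sigma\|_F$ into the left side. We obtain
$$\|\Sigma\|_F\lesssim w_*\sqrt\rho+w_*S+\delta\|\mu\|^2\lesssim(\tau+S^2)/\sqrt K.$$

**Conclusion.** The two residual tables are i.i.d. Therefore $\mathbb EZ=\|\mu\|^2$ and
$$\operatorname{Var}Z=\|\Sigma\|_F^2+2\mu^\top\Sigma\mu\lesssim(\tau+S^2)^2/\sqrt K.$$
By (4), $\mathbb EZ\lesssim\tau/K$ under the null and $\mathbb EZ\ge S^2/9$ under the alternative. Chebyshev's inequality completes the proof for large $K$. ∎

### A.2 Proof of Corollary 3

**One draw.** On a domain of size $k$, the empirical distribution has expected $\ell_1$ error at most $\sqrt{k/T}$. Accepting when it is within $\varepsilon/2$ of a product distribution gives a tester with $O(k/\varepsilon^2)$ sources and error probability $0.01$. This settles $c=1$.

**Grouping.** If $n\ge m$, use the groups $\{1\}$ and $\{2,\dots,d\}$. If $n<m$, take the longest prefix of variables whose joint alphabet has size at most $\sqrt{nm}$, then the next variable, then the rest. All three of these alphabets have size at most $\sqrt{nm}$.

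In either case, independence within each group can be tested at accuracy $\varepsilon/4$ by the one-draw test, using $O(\sqrt{nm}/\varepsilon^2)$ sources. If $\bar p$ is $\varepsilon$-far from all products, then either some group marginal is $\varepsilon/4$-far from all products, or $\bar p$ is $\varepsilon/4$-far from the product of its group marginals. After rescaling $\varepsilon$, it remains to check the hypotheses of Theorem 2.

**The case $n<m$.** Take $\lambda=T/n_1$. Then $\tau=\varepsilon^2/8$, $w_*=\sqrt{nm}/T$ and $\delta\le3w_*$. The hypotheses hold when $T\ge C\sqrt{nm}/\varepsilon^2$.

**The case $n\ge m$ with two draws.** Take
$$\lambda=\frac Tn+\frac{K'n}{\varepsilon^2T}$$
for a large constant $K'$. If $T\ge CR_2$, then $\lambda\le2T/m\le T$ and $\delta\le5/\lambda$. Also $\varepsilon^2T/(8n\lambda)\le\tau\le1$. Therefore
$$\frac{\delta^2}\tau\le\frac{200}{K'},\qquad\frac{w_*^2}{\tau^2}\le\frac{64nm}{\varepsilon^4T^2}+\frac{64K'n^3m}{\varepsilon^6T^4}.$$
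Choosing $K'$ large and then $C$ large verifies the hypotheses.

**The case $n\ge m$ with three draws.** Let $Y_x$ count the third draws in row $x$, and put $J=\lceil T/n\rceil$. Split row $x$ into $1+\lfloor Y_x/J\rfloor$ rows. Send each of its other draws independently to a uniformly random one of them. This preserves $\|P-\Pi(P)\|_1$ and leaves at most $2n$ rows.

We have $1+\lfloor Y_x/J\rfloor\ge(1+Y_x)/J$ and
$$\mathbb E\frac1{1+Y_x}=\int_0^1\mathbb Et^{Y_x}\,dt\le\int_0^1e^{-A_x(1-t)}\,dt\le\frac1{A_x}.$$
So the squared row masses after splitting have expected sum at most $JT$.

Take $\lambda=T$. With probability at least $0.95$, we have $\rho\le21J/T$. Moreover $w_*=\sqrt m/T$, $\delta\le3m/T$ and $\tau\ge\varepsilon^2/(12n)$. Each of $w_*^2\rho/\tau^2$,  $w_*^2/\tau$,  $\delta^2\rho/\tau$ and $\delta^2$ is then
$$O\Big(\frac{n^2m}{\varepsilon^4T^3}+\frac{nm}{\varepsilon^4T^2}\Big),$$
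which is small when $T\ge CR_{\rm iid}$.

Finally, for $c>3$, treat each source as $\lfloor c/3\rfloor$ identical sources with three draws each. ∎

## B Proofs of the Lower Bounds

### B.1 A Distance Certificate and the One-Draw Bound

Row $n$ is the dummy row. The *dummy source* outputs row $n$ and a uniform column. A table whose rows are all proportional to $e$ is a product over all $d$ variables.

**Lemma 6.** Suppose $P=T\bar p$, and row $n$ of $P$ is proportional to $e$ with mass at least $T/2$. Then $\bar p$ has distance at least $\frac1{6T}\sum_x\|P_x-P_x^+e\|_1$ from every product distribution.

*Proof.* Suppose a product distribution with column marginal $b$ is at distance $t$ from $\bar p$. Then $\sum_x\|P_x-P_x^+b\|_1\le2tT$. Row $n$ gives $\|b-e\|_1\le4t$, and the triangle inequality finishes the proof. ∎

Now let $c=1$ and $M=\lfloor m/2\rfloor$. By (1), we may assume that $T$ and $nm$ exceed a large constant. Under both hypotheses, use $\lceil T/2\rceil$ dummy sources. Under the null, the others are uniform on $[n-1]\times[m]$. Under the alternative, they are point masses at independent uniform cells of that set. The observations have the same law in both cases.

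Under the alternative, the sum in Lemma 6 is at least
$$W=\sum_{x<n}\sum_{i\le M}|P_{x,2i-1}-P_{x,2i}|.$$
Each difference has second moment $v\asymp T/(nm)$ and fourth moment at most $v+3v^2$. Hölder's inequality gives $\mathbb EW\gtrsim\min\{T,\sqrt{Tnm}\}$, and Efron–Stein gives $\operatorname{Var}W\lesssim T$. If $\varepsilon\le\varepsilon_0$ and $T\le R_1/C$, then $W\ge6\varepsilon T$ with probability at least $0.9$. Thus no tester exists. ∎

### B.2 Technical Preliminaries for Theorem 4

**Generating functions.** Identify a signed measure on marks with its generating function, so that multiplication is convolution. Use variables $z^\circ_y$, $z_y$ and $z_{yy'}$ for shared, single and double hits. Define
$$\zeta^\circ(f)=\sum_yf_y(z^\circ_y-1),\qquad\zeta(f)=\sum_yf_y(z_y-1),$$
$$\zeta(f,g)=\sum_{y,y'}\frac{f_yg_{y'}+g_yf_{y'}}2(z_{yy'}-1).$$
A shared vector contributes the factor $\exp(4\zeta^\circ(f_0))$. A private vector contributes
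$$s(f)=1+u_f+v_{ff},\qquad u_f=2\zeta(f),\quad v_{fg}=\zeta(f,g)-f^+\zeta(g)-g^+\zeta(f).$$
All series below converge in total variation. Since $F$ is bounded, we may differentiate under $F[\cdot]$.

Equip column vectors with the inner product $\langle f,g\rangle=m\sum_yf_yg_y$, and tensors with the induced norm. Thus $\|e\|=1$. Put $U=\zeta^\circ(e)+\zeta(e)+\zeta(e,e)$. Since
$$\zeta(e)+\zeta(e,e)=2(s(e/2)-1)+\tfrac12(s(e)-1),$$
$\exp(U)$ is the mark law of a random null type of mean size $O(1)$.

**Lemma 7 (Second-Moment Bounds).** Let $p$ be a product of $r$ factors of the forms $\zeta^\circ(\cdot)$, $\zeta(\cdot)$ and $\zeta(\cdot,\cdot)$. Let its arguments be bounded random vectors $f_1,\dots,f_k$, and put $\mathbf T=\mathbb E[f_1\otimes\dots\otimes f_k]$. Let $B$ be a law on marks.

1. Suppose $p$ has no $\zeta^\circ$ factor and $B=\exp(H\zeta(e)+H\zeta(e,e))B'$ for a law $B'$. Then
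$$|F[(\mathbb Ep)B]|\le\sqrt{r!}\,H^{-r/2}\|\mathbf T\|\sqrt{F^2[B]}.$$
2. For any $p$ and $B$,
$$|F[(\mathbb Ep)B]|\lesssim\sqrt{2^rr!}\,\|\mathbf T\|\sqrt{F^2[\exp(U)B]}.$$

*Proof.* The measures $(z-1)^j\exp(t(z-1))$ have densities relative to $\mathrm{Poi}(t)$ given by the Charlier polynomials. These are orthogonal, with second moments $j!/t^j$. Now take independent Poisson counts with means $t_o$. Group equal monomials and apply Cauchy–Schwarz. Multiplying their law by $\sum c_{o_1\dots o_r}\prod_i(z_{o_i}-1)$ gives a density with second moment at most $r!\sum c_{o_1\dots o_r}^2/\prod_it_{o_i}$.

In part 1 the means are $H/m$ and $H/m^2$, so this is at most $r!H^{-r}\|\mathbf T\|^2$. Convolve with $B'$ and apply Cauchy–Schwarz.

The same argument applies to $\exp(U)B$ with $H=1$, and now allows $\zeta^\circ$ factors. For part 2, write $B=\sum_j\frac{(-U)^j}{j!}\exp(U)B$ and use $\sum_j3^j\sqrt{(r+j)!}/j!\lesssim\sqrt{2^rr!}$. ∎

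**Random directions.** Let $M=\lfloor m/2\rfloor$. Identify $\theta\in\mathbb R^M$ with the column vector $(\theta_1,-\theta_1,\dots,\theta_M,-\theta_M)/m$, followed by a zero if $m$ is odd.

Let $\theta$ be uniform on $[-1,1]^M$. Given $\theta$, draw independent signs $\varsigma_i\in\{\pm1\}$ with means $\theta_i$, and put $\sigma=\varsigma-\theta$. A bar denotes expectation over $\sigma$ given $\theta$. Then
$$\overline{\sigma_i}=0,\qquad\overline{\sigma_i^2}=1-\theta_i^2,\qquad\overline{\sigma_i^3}=-2\theta_i(1-\theta_i^2).\tag{5}$$
For a conditionally independent copy $\sigma'$, we have $\|\overline{\sigma^{\otimes k}}\|^2=\mathbb E[\langle\sigma,\sigma'\rangle^k\mid\theta]$. This inner product has mean zero, absolute value at most $4$ and second moment at most $2/m$. The same reasoning applies to $\theta$, with the bound $1$ in place of $4$. Thus, for $k\ge1$,
$$\|\overline{\sigma^{\otimes k}}\|\lesssim2^k/\sqrt m,\qquad\|\mathbb E\theta^{\otimes k}\|\lesssim1/\sqrt m.\tag{6}$$

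**Gadgets.** Let $\mathcal R$ be the polynomial ring in the formal symbols $u_f$ and $v_{fg}=v_{gf}$, for $f,g\in\{e,\theta,\sigma\}$. Let $\mathcal R_1$ be the subring that does not involve $\sigma$. Extend $u$ linearly and $v$ bilinearly. A *gadget* is a finite, possibly empty, product
$$g=\prod_js(a_je+b_j\theta+b'_j\sigma),\qquad|b_j|+2|b'_j|\le a_j\le1,\quad\sum_jb_j=\sum_jb'_j=0.$$
It is *plain* if all $b'_j=0$. For every realization of $\theta$ and $\sigma$, a gadget is the mark law of a null type.

Define a homomorphism $\Lambda:\mathcal R_1\to\mathbb R[t]/(t^3)$ by sending $u_\theta$ to $t$, $v_{\theta\theta}$ to $t^2/2$, and the other generators to zero. With $b_+=\sum_jb_j$,
$$\Lambda\Big(\prod_js(a_je+b_j\theta)\Big)=1+b_+t+b_+^2t^2/2.\tag{7}$$
Let $\mathfrak a=\ker\Lambda$. Let $\mathcal K\supset\mathfrak a$ be the subspace on which the $t^2$ coefficient of $\Lambda$ vanishes.

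**Lemma 8 (Finite Generation).** There are finitely many plain gadgets $g_i$ such that every $f\in\mathfrak a$ can be written as $\sum_ik_i(g_i-1)$ with $k_i\in\mathcal K$.

*Proof.* Let $\mathcal A$ be the span of the plain gadgets. We first show that $\mathcal K=\mathcal A+u_\theta\mathcal A$. The inclusion $\supseteq$ follows from (7).

Let a linear functional $\ell$ vanish on $\mathcal A+u_\theta\mathcal A$, and put $p_r=\ell\big(\prod_{j\le r}s(a_je+b_j\theta)\big)$. This polynomial vanishes on a relatively open part of the hyperplane $b_+=0$. So $p_r=b_+q_r$ for a polynomial $q_r$.

Setting the last pair $(a_{r+1},b_{r+1})$ to zero turns $q_{r+1}$ into $q_r$. Differentiate $p_{r+1}$ in $b_{r+1}$ there, and use $\ell(u_\theta\mathcal A)=0$. This shows that $q_r$ also vanishes on the hyperplane, so $b_+^2$ divides $p_r$.

The polynomial $p_r$ has degree at most two in each pair $(a_j,b_j)$, and $b_+^2$ has degree exactly two in each pair. The quotient is therefore a constant, and it does not depend on $r$. The products in (7) span $\mathcal R_1$, so $\ell$ vanishes on $\mathcal K$. This proves the equality.

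Let $\mathcal A_0$ be the span of $g-1$ over plain gadgets $g$. Applying $\Lambda$ to the equality gives $\mathfrak a=\mathcal A_0+u_\theta\mathcal A_0$. By Hilbert's basis theorem, finitely many elements $g_i-1$ generate the ideal $\mathfrak a$.

Since $\mathcal R_1=\mathcal K+\mathbb Ru_\theta^2$, it remains to represent the finitely many elements $u_\theta^2(g_i-1)$. Each lies in $\mathcal A_0+u_\theta\mathcal A_0$, and $1,u_\theta\in\mathcal K$. Add the gadgets in these representations to the list. ∎

**Lemma 9 (Local Rigidity).** Let $F$ be $(\eta,J)$-admissible, and fix $\theta$. Let $B$ be the mark law of a random null type of mean size $O(H)$. Put $E=\eta(J+H)$ and $\psi=F[u_\theta^2B]$. Then $\psi\ge-O(E)$, and for each fixed $k\in\mathcal K$,
$$|F[kB]|\lesssim\sqrt{E(E+|\psi|)},$$
with a constant depending only on $k$.

*Proof.* Fix $r\ge\max\{2,\deg k\}$ and let $p=F[\prod_{j\le r}s(a_je+b_j\theta)B]$. On the polytope $|b_j|\le a_j\le1$ we have $p\ge-O(E)$. Where also $b_+=0$, we have $|p|\lesssim E$.

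The $b_1b_2$ coefficient of $p$ is $\psi$, so that of $p_1=p-\psi b_+^2/2$ is zero. Consider the finite-dimensional space of polynomials with degree at most two in each pair and zero $b_1b_2$ coefficient. Let $\mathcal Z$ be a small neighborhood of the point $a_j=1/2$, $b_j=0$ within the hyperplane $b_+=0$. On this space,
$$\|q\|=\sup_{\mathcal Z}\big(|q|+|\partial_{b_1}q|\big)$$
is a norm. Indeed, if it vanishes, then $q$ is a constant multiple of $b_+^2$, and the constant is zero.

Move from a point of $\mathcal Z$ by $\pm t$ in the coordinate $b_1$, and use $p\ge-O(E)$. For all small $t$, this gives
$$\|p_1\|\lesssim E/t+t(|\psi|+\|p_1\|).$$
Taking $t$ to be a small constant times $\sqrt{E/(E+|\psi|)}$ yields $\|p_1\|\lesssim\sqrt{E(E+|\psi|)}$.

Evaluating $p$ at a point of the polytope with $b_+=1$ now gives $\psi\ge-O(E)$. Finally, $F[kB]$ is a fixed linear combination of the coefficients of $p$. By (7), this combination annihilates $b_+^2$, so it is $O(\|p_1\|)$. ∎

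### B.3 Proof of Theorem 4

**Step 1: Background rows.** Define
$$Q=2v_{\sigma\sigma}-u_\sigma^2,\qquad C_f=u_fv_{\sigma\sigma}+2u_\sigma v_{f\sigma}-u_fu_\sigma^2\quad(f\in\{e,\theta,\sigma\}).$$
These lie in the span of $g-1$ over gadgets $g$. To see this, note that the inequalities defining a gadget can be dropped without changing that span, since they hold on a relatively open set. The element $Q$ is the $t^2$ coefficient of $s(t\sigma)s(-t\sigma)$. The $t^3$ coefficient of $s(tf)^2s(-2tf)$ is $2(3u_fv_{ff}-u_f^3)$, and polarizing it gives each $C_f$.

Fix two finite lists of gadgets.

- The list $(g_i)_{i\in I_1}$ is plain. It contains the gadgets of Lemma 8, together with $g_1=s(e/2)$, $g_2=s(\frac{e+\theta}2)s(\frac{e-\theta}2)$ and $g_3=s(e)$.
- The list $(g_i)_{i\in I_2}$ is such that $Q,C_e,C_\theta,C_\sigma$ lie in the span of its elements $g_i-1$.

These lists depend on no parameter of the problem. Note that $u_e=4(g_1-1)-(g_3-1)$.

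For $0\le H\le\lambda$, put $h=H^2/\lambda\le H$. For $\xi\in[1,2]^{I_1\sqcup I_2}$, let
$$X=H\sum_{i\in I_1}\xi_i(g_i-1)+h\sum_{i\in I_2}\xi_i(\bar g_i-1),\qquad B=\exp(X).$$
Thus $B$ is the mark law of a null type made of Poisson numbers of gadgets, each with its own $\sigma$. Its mean size is $O(H)$.

Let $\varphi_0$ be the density on the cube proportional to $\prod_i\exp\big(-1/((\xi_i-1)(2-\xi_i))\big)$. A *test function* is a finite sum of polynomials times derivatives of $\varphi_0$. This class is closed under differentiation and multiplication by polynomials. Its members vanish on the boundary and satisfy $\int\varphi^2/\varphi_0<\infty$.

For $f\in\mathcal R$ and a test function $\varphi$, define
$$\mathcal I(\varphi,f)=\mathbb E_\theta\int\varphi(\xi)F[\bar fB]\,d\xi,\qquad\omega(H)=\mathcal I(\varphi_0,u_\theta^2).$$
Implied constants below may depend on $\varphi$ and $f$. We use only a fixed finite collection of these, so the final constants are universal. Integration by parts in $\xi_i$ gives
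$$\mathcal I(\varphi,f(g_i-1))=\begin{cases}-\mathcal I(\partial_i\varphi,f)/H,&i\in I_1,\\-\mathcal I(\partial_i\varphi,f)/h,&i\in I_2\text{ and }f\in\mathcal R_1.\end{cases}\tag{8}$$

**Step 2: Basic estimates.** Set $H_0=J$ in case (a) and $H_0=0$ in case (b). Define
$$\omega^*=\eta\lambda+\max_{H_0\le H\le\lambda}|\omega(H)|,\qquad\alpha_H=\sqrt{\eta(J+H)\omega^*},\qquad\delta_H=\sqrt{\frac\eta{Hm}}.$$
Our goal is to prove $\omega^*\lesssim\eta\lambda+\delta_\lambda$.

The lower bound on $\psi$ in Lemma 9 gives $\mathbb E_\theta\int\varphi_0|\psi|\lesssim\omega^*$. That lemma and Cauchy–Schwarz then give
$$|\mathcal I(\varphi,k)|\lesssim\alpha_H\qquad(k\in\mathcal K).\tag{9}$$
By Lemma 8 and (8),
$$|\mathcal I(\varphi,f)|\lesssim\alpha_H/H\qquad(f\in\mathfrak a).\tag{10}$$

Suppose $H\ge J$. Then $F^2[B]\lesssim\eta H$. The gadget $g_1$ supplies the Poisson factor required by Lemma 7(1), with rate $H/4$. If every monomial of $f$ has degree at least $r$ and involves $\sigma$, then (6) gives
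$$|F[\bar fB]|\lesssim\delta_HH^{1-r/2}.\tag{11}$$
This remains true if $f$ also involves an independent copy $\sigma'$ that is averaged out.

**Step 3: Integration by parts in $\theta$.** Let $J\le H\le\lambda$. For smooth $W$, the uniform distribution satisfies the Stein identity [14]
$$2\,\mathbb E[\theta_iW]=\mathbb E[(1-\theta_i^2)\partial_{\theta_i}W].$$
Write $u_\theta=\sum_i\theta_iu_{(i)}$ and $\mathcal D=\sum_i(1-\theta_i^2)u_{(i)}\partial_{\theta_i}$. Apply the identity to $W=F[u_{(i)}u_\theta B]$ and sum over $i$. This gives
$$2\,\mathbb E_\theta F[u_\theta^2B]=\mathbb E_\theta F[\overline{u_\sigma^2}B]+\mathbb E_\theta F[u_\theta(\mathcal DX)B].\tag{12}$$
The first term on the right is $O(\delta_H)$ by (11).

To treat the second, let $p(\theta,\sigma)$ be a monomial. Differentiate both $p(\theta,\varsigma-\theta)$ and the law of the signs. We obtain
$$\mathcal D\bar p=\overline{u_\sigma p}+\mathbb E\Big[u_\sigma\frac d{dt}\Big|_{t=0}p(\theta+t\sigma,\sigma'-t\sigma)\ \Big|\ \theta\Big].$$
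If $p$ has degree at least two, then (11) applies to $u_\theta\mathcal D\bar p$ with $r=4$. The coefficients of $X$ are $O(H)$, so all such monomials contribute $O(\delta_H)$ to (12).

Apart from terms that do not depend on $\theta$, the degree-one part of $X$ is
$$2\beta_1v_{e\theta}+\beta_2v_{\theta\theta}+\beta_3\overline{v_{\sigma\sigma}}.$$
Each $\beta_j$ is a linear form in $\xi$ with coefficients $O(H)$. The choice of $g_2$ gives $\partial_2\beta_2=H/2$. By (5), applying $\mathcal D$ to this part gives the $\sigma$-average of
$$2\beta_1u_\sigma v_{e\sigma}+2\beta_2u_\sigma v_{\theta\sigma}+\beta_3u_\sigma v_{\sigma\sigma}.$$
By the definitions of $Q$ and $C_f$, this expression equals
$$\beta_1\big(C_e-u_ev_{\sigma\sigma}+u_eu_\sigma^2\big)+\beta_2\big(C_\theta-\tfrac12u_\theta Q+\tfrac12u_\theta u_\sigma^2\big)+\tfrac13\beta_3\big(C_\sigma+u_\sigma^3\big).$$

Multiply by $u_\theta$ and integrate against a test function $\varphi$.

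- The terms $u_\theta C_f$ contribute $O(H\alpha_H/h)$, by (8) and by (9) with $k=u_\theta$.
- The term $u_\theta u_ev_{\sigma\sigma}$ contributes $O(\delta_H)$. Here we use (8) to remove $u_e$, and then (11) with $r=2$.
- The terms $u_\theta u_eu_\sigma^2$, $u_\theta^2u_\sigma^2$ and $u_\theta u_\sigma^3$ contribute $O(\delta_H)$, by (11) with $r=4$.

Only the term containing $Q$ remains. Hence
$$\big|4\,\mathcal I(\varphi,u_\theta^2)+\mathcal I(\beta_2\varphi,u_\theta^2Q)\big|\lesssim\frac Hh\alpha_H+\delta_H.\tag{13}$$

**Step 4: Separating the two terms.** By (8) and (10), $|\mathcal I(\partial_2\varphi,u_\theta^2)|\lesssim\alpha_H$ for every test function. By (8), multiplication by $Q$ corresponds to a constant-coefficient derivative in $\xi$, with coefficients $O(1/h)$. This derivative commutes with $\partial_2$, so
$$|\mathcal I(\partial_2\varphi,u_\theta^2Q)|\lesssim\alpha_H/h.$$
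Apply (13) to $\partial_2\varphi$, and use $\beta_2\partial_2\varphi=\partial_2(\beta_2\varphi)-H\varphi/2$. The last two estimates give
$$|\mathcal I(\varphi,u_\theta^2Q)|\lesssim\alpha_H/h+\delta_H/H.\tag{14}$$
Substitute this back into (13) at $H=\lambda$, where $h=H$. We obtain
$$|\omega(\lambda)|\lesssim\sqrt{\eta\lambda\omega^*}+\delta_\lambda.\tag{15}$$

**Step 5: From heavy rows to light rows.** Differentiating in $H$ gives
$$\omega'(H)=\sum_{i\in I_1}\mathcal I\big(\xi_i\varphi_0,u_\theta^2(g_i-1)\big)+\frac{2H}\lambda\sum_{i\in I_2}\mathcal I\big(\xi_i\varphi_0,u_\theta^2(g_i-1)\big).$$
For $i\in I_2$, let $g_i^\circ$ be the plain gadget obtained by setting all $b'_j$ to zero. Up to terms with zero $\sigma$-average, $g_i-g_i^\circ$ is a multiple of $Q$ plus monomials of degree at least two that involve $\sigma$. For $H\ge J$, the bounds (10), (11) and (14) give
$$|\omega'(H)|\lesssim\frac{\alpha_H}H+\frac H\lambda\Big(\frac{\alpha_H}h+\frac{\delta_H}H\Big)\lesssim\sqrt{\frac{\eta\omega^*}H}+\frac{\delta_H}\lambda.$$
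The integral of this bound over $[J,\lambda]$ is $O(\sqrt{\eta\lambda\omega^*}+\delta_\lambda)$.

In case (b) we also need $0\le H\le1$. Apply (9) to the plain terms, and Lemma 7(2) with (6) to the terms involving $\sigma$. This gives $|\omega'(H)|\lesssim\sqrt{\eta\omega^*}+\lambda^{-1}\sqrt{\eta/m}$, whose integral obeys the same bound.

Together with (15), we have $\omega^*\lesssim\eta\lambda+\sqrt{\eta\lambda\omega^*}+\delta_\lambda$. Hence $\omega^*\lesssim\eta\lambda+\delta_\lambda$. Since $v_{\theta\theta}-u_\theta^2/2\in\mathcal K$, (9) now gives
$$|\mathcal I(\varphi_0,v_{\theta\theta})|\lesssim\eta\lambda+\delta_\lambda\qquad\text{at }H=H_0.\tag{16}$$

**Step 6: Case (a).** Draw $\theta$, draw $\xi\sim\varphi_0$, and generate the background type at $H=J$. Under $\pi_0$, add the private vector $e/2$. Under $\pi_1$, add $e/2\pm\Delta\theta$ with a uniform sign. Then
$$F[L_{\pi_1}-L_{\pi_0}]=\Delta^2\mathcal I(\varphi_0,v_{\theta\theta}),$$
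and (2) follows from (16). The deviation under $\pi_1$ is $\frac{2\Delta}m\sum_i|\theta_i|$. It is at most $\Delta$ and has mean $\Delta M/m\ge\Delta/3$.

**Step 7: Case (b).** Use no private vectors. The shared vector is $\Delta e$ under $\pi_0$ and $\Delta(e+\theta)$ under $\pi_1$. The deviation is the same as in Step 6. Define
$$p(a_0,a_1,b_0,b_1)=\mathbb E_\theta F\big[\exp(4\zeta^\circ(a_0e+b_0\theta))\,s(a_1e+b_1\theta)\big].$$

Expand $p$ as a power series. The terms of degree one in $(b_0,b_1)$ vanish. By Lemma 7(2) and (6), the coefficient of $a_0^ib_0^ja_1^kb_1^l$ with $j+l\ge2$ is at most
$$\frac{C^{i+j+1}\sqrt{(i+j+1)!}}{i!\,j!}\sqrt{\eta/m}$$
in absolute value. Also $k+l\le2$, so these bounds are summable. Put $t=\lambda^{-1/2}$. When all four arguments have absolute value at most $t$,
$$p(a_0,a_1,b_0,b_1)=p(a_0,a_1,0,0)+q(b_0,b_1)+O\big(\delta_\lambda(b_0^2+b_1^2)\big),\tag{17}$$
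where $q$ is a fixed quadratic form.

We have $q(0,1)=\mathbb E_\theta F[v_{\theta\theta}]$, which is bounded by (16). Now take $a_0=a_1=t$. Every choice with $|b_0|,|b_1|\le t$ defines a valid type, and it is null when $b_0+b_1=0$. Admissibility and (17) give
$$q(1,-1)\lesssim\eta\lambda+\delta_\lambda,\qquad-q(1,-2)\lesssim\eta\lambda+\delta_\lambda.$$
By the parallelogram identity,
$$q(1,0)=2q(1,-1)+2q(0,1)-q(1,-2)\lesssim\eta\lambda+\delta_\lambda.$$
Finally, $F[L_{\pi_1}-L_{\pi_0}]=p(\Delta,0,\Delta,0)-p(\Delta,0,0,0)$. So (2) follows from (17). ∎

### B.4 Proof of Corollary 5

**Parameters.** We choose a small constant $\kappa$, and then sufficiently small constants $\gamma$ and $\varepsilon_0\le\kappa/24$.

If $\varepsilon^2n<m$, the second term of $R_2$ dominates and (1) suffices. So assume $\varepsilon^2n\ge m$. By (1), it is enough to rule out
$$\sqrt{nm}/\varepsilon^2\lesssim T\le\gamma\,n^{3/4}m^{1/4}/\varepsilon^{3/2}.$$
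For small $\varepsilon_0$, both $n$ and $T/m$ exceed any prescribed constant. Put
$$\lambda=(T/m)^{1/3},\qquad J=\max\{1,T/n\},\qquad\Delta=\frac{24\varepsilon T}{\kappa n}.$$
Our assumptions give $T^2\le n^3/m$, so $J\le\lambda$. They also give
$$\Delta^2\le\gamma'\frac T{n\lambda},\qquad\gamma'=576\gamma^{4/3}\kappa^{-2}.\tag{18}$$
For small $\gamma$, Theorem 4(a) applies if $T>n$, and Theorem 4(b) applies if $T\le n$. Let $\pi_0,\pi_1$ be the resulting distributions.

**Duality.** Consider the convex set of pairs $\mu_i=\kappa n\pi_i+\mu'_i$, for $i=0,1$. Here each $\mu'_i$ is a finitely supported measure on types with
$$\int(J+\#\chi)\,d\mu'_i\le\kappa T,$$
and $\mu'_0$ is supported on null types. Put $\nu_i=L_{\mu_i}$. We claim that some pair satisfies
$$\sum_o\frac{(\nu_1(o)-\nu_0(o))^2}{\nu_1(o)+\nu_0(o)}<\kappa,\tag{19}$$
where the sum is over marks.

The left side is the maximum, over $F$ with values in $[-1,1]$, of
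$$2F[\nu_1-\nu_0]-F^2[\nu_1+\nu_0].\tag{20}$$
The set of such $F$ is convex and compact in the product topology. Expression (20) is continuous and concave in $F$, and affine in the pair. Under these conditions, Fan's minimax theorem [15] allows us to exchange the maximum over $F$ with the infimum over pairs. So if the claim fails, one $F$ makes (20) at least $\kappa$ for every pair.

Put $\eta=(n/T)F[L_{\pi_1}-L_{\pi_0}]$. Taking $\mu'_0=\mu'_1=0$ gives $\eta\ge1/(2T)$. Next, spend the whole budget of $\mu'_1$, or of $\mu'_0$, on one type. This gives
$$-2F[L_\chi]+F^2[L_\chi]\le2\eta(J+\#\chi)\quad\text{for all }\chi,$$
$$2F[L_\chi]+F^2[L_\chi]\le2\eta(J+\#\chi)\quad\text{for null }\chi.$$
Thus $F$ is $(\eta,J)$-admissible. By Theorem 4, (18) and $T=\lambda^3m$,
$$\eta\lesssim\frac{\gamma'}\lambda\Big(\eta\lambda+\sqrt{\frac\eta{\lambda m}}\Big)=\gamma'\Big(\eta+\sqrt{\frac\eta T}\Big)\lesssim\gamma'\eta.$$
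This is impossible for small $\gamma$, which proves (19).

**Instances.** Fix a pair satisfying (19). Under hypothesis $i$, draw a Poisson process of types with intensity $\mu_i$. The expected number of types is at most $2\kappa n$. Their total size and their total shared mass $W$ both have mean $O(\kappa T)$. With probability $1-O(\kappa)$, there are fewer than $n$ types, and the total size plus $W$ is at most $T/8$. On the complementary event, use only dummy sources.

Otherwise, assign the types to uniformly random distinct rows of $[n-1]$. Let $T'=\lfloor T/2\rfloor$.

- Each of the first $T'$ sources puts the vector $f_0/T'$ on each assigned row, where $f_0$ is that row's shared vector.
- The private vectors are assigned to uniformly random distinct sources among the rest. Each such source puts its vector on the corresponding row.
- All remaining mass goes to row $n$, with uniform columns.

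Under hypothesis $0$, the average is a product distribution. Under hypothesis $1$, consider the types drawn from $\kappa n\pi_1$. Their total deviation has mean at least $\kappa n\Delta/3$ and variance at most $\kappa n\Delta^2$. Since $n$ is large, it is at least $\kappa n\Delta/4=6\varepsilon T$ with probability $1-O(\kappa)$. Lemma 6 then shows that the average is $\varepsilon$-far from every product.

**Indistinguishability.** The marks form a Poisson process with intensity $\nu_i$. The Hellinger affinity of the two processes is $\exp\big(-\frac12\sum_o(\sqrt{\nu_1(o)}-\sqrt{\nu_0(o)})^2\big)$. By (19), their total variation distance is at most $\sqrt\kappa$. It remains to simulate the observations from the marks, using the same rule under both hypotheses.

Assign the marks to random distinct rows. Place their single and double hits in random distinct sources among the last $T-T'$, choosing a random position for each single hit. Fill all other positions of these sources with dummy draws. This reproduces their observations exactly.

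For the first $T'$ sources, combine the shared hits with $\mathrm{Poi}(4T'-4W)$ dummy draws. Given the instance, this is a sample of size $\mathrm{Poi}(4T')$ from their common distribution. Since $T$ is large, it contains at least $2T'$ draws with probability $1-O(\kappa)$. Order it randomly and keep the first $2T'$ draws.

This last step uses $W$, which the marks do not reveal. Let $w_i$ be its mean under hypothesis $i$. Replace $W$ by $w_0$ under both hypotheses. The added error in total variation is $O(\mathbb E|W-w_0|/\sqrt T)$. Each shared vector has mass at most one, so $\operatorname{Var}W\lesssim\kappa T$. If $Y(o)$ is the number of shared hits in mark $o$, then (19) and Cauchy–Schwarz give
$$4|w_1-w_0|=|Y[\nu_1-\nu_0]|\le\sqrt{\kappa\,Y^2[\nu_1+\nu_0]}\lesssim\kappa\sqrt T.$$
The replacement therefore costs $O(\sqrt\kappa)$.

Altogether, the two laws of the observations have total variation distance $O(\sqrt\kappa)$. A valid tester would separate them by at least $1/3-O(\kappa)$. This is a contradiction for small $\kappa$. ∎

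Corollary 3, Corollary 5, Appendix B.1 and the bound (1) together prove Theorem 1.
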